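# Limits of the Robust Upper Bound with Fixed Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Upper Bound (RUB) of Bertsimas, Boix, Villalobos Carballo and den Hertog is a training objective that bounds the adversarial loss of a ReLU network. It has one free slope per neuron, which the method fixes according to the activation pattern of the clean input. We show that this choice has a cost that no amount of width removes. For every fixed depth and large input dimension $M$, we construct a two-class distribution on $\{0,1\}^M$ in which a $1/M$ fraction of the examples have random labels. A three-layer network of polynomial size has adversarial cross entropy $o(1)$ at $L_1$ radius $M/32$. Yet already at radius $O(\log M)$, every minimizer of the population RUB objective at the given depth vanishes on all the data. For $L_p$ attacks, the radius lost is a factor $M^{\max(1/p,1/2)}$ up to logarithms, even if the convex maximization in RUB is solved exactly. This is sharp: on every finitely supported two-class distribution, three layers of unrestricted width attain this factor up to logarithms and a small additive error. With optimized slopes, four such layers lose nothing.

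## 1. Introduction

Certified training replaces the adversarial loss of a network by an upper bound that can be minimized with backpropagation (Wong and Kolter, 2018; Gowal et al., 2019). A bound that is loose on some networks may still be a good objective, because training can select a network on which it is tight. The relevant comparison is therefore between the best value of the bound and the best adversarial loss. When size is unrestricted, even interval propagation does well in this comparison (Baader et al., 2020).

Bertsimas et al. (2021) introduced a bound, RUB, that needs no intervals for the hidden layers. It keeps the convex part of each layer and linearizes the concave part. The resulting convex function is then maximized over the vertices of the $L_1$ ball. Any linearization slopes in $[0,1]$ give a valid bound, and the authors obtain a closed form by using the slopes of the network at the clean input. They leave open how the approach extends to other norms and how its tightness changes across layers.

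We determine, up to logarithms, the best worst-case radius that this approach can achieve at fixed depth. All results concern two classes, the cross entropy loss, and ReLU networks with no restriction on width or weights.

- *Lower bound.* Let $M$ be the input dimension and $L$ the number of layers, with $L$ at most a small multiple of $\sqrt M$. We construct a distribution, with a $1/M$ fraction of randomly labeled examples, on which the adversarial loss can be $O(\log M/M)$ at $L_1$ radius $M/32$. At radius $O(L^2+L\log M)$, no $L$-layer network has a smaller RUB objective than the zero function (Theorem 7).

- *Tightness across layers.* For each radius $\rho=2d$ with $100\le d\le M$, there is an example on which every $L$-layer network that separates the classes with unit margin has RUB intervals of average length at least $e^{\Omega(\rho/L)-O(L)}/M$ (Theorem 6). The order $\rho/L$ of the exponent is optimal for these examples (Theorem 9).

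- *Other norms.* For $L_p$ attacks and every fixed $L\ge3$, the worst-case loss in radius is $M^{\max(1/p,1/2)}$ up to logarithms, when a small constant additive error is allowed (Corollary 8 and Theorem 10). The loss is caused by the fixed slopes: it disappears at four layers if they are optimized (Theorem 11).

The lower bounds need no complexity assumption. They are asymptotic and concern the population objective of a distribution with exponentially large support. The randomly labeled examples are used in the proof, so we do not rule out networks that RUB certifies on the clean examples alone.

Section 2 discusses earlier work and Section 3 defines the objective. Section 4 proves the lower bound, and Section 5 gives the matching constructions. The lemmas are proved in Appendix A.

## 2. Previous Works on the Limits of Certified Training

Baader et al. (2020) proved that every continuous function on a compact set can be approximated by a ReLU network whose interval bounds are nearly exact on all boxes. Wang et al. (2022) showed that constant depth suffices. Obstructions that hold at unrestricted width have accordingly been of special kinds. Mirman et al. (2022) gave separated data that intervals cannot certify with one hidden layer, and showed that exact interval analysis can be impossible at any depth. Baader et al. (2024) proved that no ReLU network for $\max(x_1,x_2)$ is analyzed exactly by the triangle relaxation.

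Other barriers concern given networks (Salman et al., 2019; Mao et al., 2024). The losses of certified training observed in practice have been related to the difficulty of optimization (Jovanović et al., 2022) and to the geometry of the data and the threat model (De Bartolomeis et al., 2023).

Our obstruction holds at every fixed depth and survives approximation: it applies to any network whose mean output differs between the two classes. We know of no earlier result of this type for RUB. Two difficulties arise in proving it.

(i) *Inactive neurons hide looseness.* A subnetwork with very loose bounds may contribute nothing to RUB at inputs where the neurons above it are inactive. The errors therefore cannot simply be added over neurons. Our main tool is a pruning theorem that limits how much can be hidden in $L$ layers.

(ii) *The radius is far smaller than the distance between the classes.* A network can be constant near every clean example. We connect the classes by a path of distributions and place the randomly labeled examples along it. This is the hybrid argument from cryptography.

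We also use the standard Rademacher estimate for networks with bounded weights (Bartlett and Mendelson, 2002; Neyshabur et al., 2015).

## 3. The Robust Upper Bound

Let $\mathcal D$ be a finitely supported distribution of inputs $x\in\mathbb R^M$ and labels $y\in\{-1,1\}$. The cross entropy depends only on the difference $f$ of the two outputs. It equals $\psi(-yf(x))$, where $\psi(s)=\ln(1+e^s)$. The adversarial loss is
$$\mathrm{ADV}_\rho(f)=\mathbb E_{\mathcal D}\max_{\|\delta\|_p\le\rho}\psi(-yf(x+\delta)).$$

A one-layer network is an affine function. An $L$-layer network is a finite sum $z=b+\sum_ja_jh_j$ of *units* $h_j=[z_j]^+$, where each $z_j$ has $L-1$ layers.

For a clean input $x$, RUB computes an upper envelope $\overline z_x$ and a lower envelope $\underline z_x$, both functions on $\mathbb R^M$. An affine function is its own upper and lower envelope. For a unit $h=[z]^+$ with slope $t\in[0,1]$,
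$$\overline h_x=[\overline z_x]^+,\qquad \underline h_x=t\,\underline z_x. \tag{1}$$
For a sum $z=b+\sum_ja_jh_j$,
$$\overline z_x=b+\sum_{a_j>0}a_j\overline h_{j,x}+\sum_{a_j<0}a_j\underline h_{j,x}, \tag{2}$$
and $\underline z_x$ is obtained by exchanging upper and lower envelopes. By induction, $\overline z_x$ is convex, $\underline z_x$ is concave, and $\underline z_x\le z\le\overline z_x$.

Except in Theorem 11, the slopes are *fixed*: $t=1$ if $z(x)>0$ and $t=0$ otherwise. Both envelopes then equal $z(x)$ at $x$. For a network $f$, define
$$u_\rho(x)=\max_{\|\delta\|_p\le\rho}\overline f_x(x+\delta),\qquad l_\rho(x)=\min_{\|\delta\|_p\le\rho}\underline f_x(x+\delta),\qquad \Gamma_\rho=u_\rho-l_\rho .$$
Thus $\Gamma_\rho(x)$ is the length of the interval that RUB certifies. The training objective is
$$\mathrm{RUB}_\rho(f)=\mathbb E_{\mathcal D}\big[\mathbf 1_{y=-1}\,\psi(u_\rho(x))+\mathbf 1_{y=1}\,\psi(-l_\rho(x))\big]. \tag{3}$$

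For $p=1$ the extremes are attained at the points $x\pm\rho e_m$, and (3) is the objective of Bertsimas et al. (2021, Section 5 and Appendix B). Their auxiliary network $g$ computes $\overline z_x$ and $-\underline z_x$ at these points. They write the slope rule for two layers, and we apply it in every layer. For $p>1$, (3) is the extension in which the envelopes are optimized exactly.

Replacing $f$ by $[f+C]^+-C$ for large $C$ adds a layer without changing (3). More layers therefore never hurt.

## 4. Lower Bound for the $L_1$ Norm

In this section $p=1$, except in Corollary 8. The input is divided into blocks of $d$ coordinates, and the proof has three steps.

- *Step #1 - Make the envelopes affine:* On one block, we use the vertices of the ball to compare the envelopes computed at different clean inputs.
- *Step #2 - Prune the network:* We show that a network with short RUB intervals is close on the block to one with bounded weights. Such a network cannot correlate with a random sign pattern.
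- *Step #3 - Change one block at a time:* We pass from one class to the other and add up these estimates.

In the first two steps, networks are defined on $\mathbb R^d$, the set $Z\subseteq\{0,1\}^d$ has $n$ points, and $\rho\ge2d$.

### 4.1 Step #1 - Make the envelopes affine

Let $\Omega=[-1,2]^d$. For $x\in Z$ and $v\in\Omega$, the weights
$$\omega_m^\pm(v)=\frac1{2d}\pm\frac{v_m-x_m}{2\rho}\in[0,1/d]$$
express $v$ as a convex combination of the points $x\pm\rho e_m$. For a network or unit $z$, define the affine functions
$$U^z_x(v)=\sum_{m,\pm}\omega^\pm_m(v)\,\overline z_x(x\pm\rho e_m),\qquad V^z_x(v)=\sum_{m,\pm}\omega^\pm_m(v)\,\underline z_x(x\pm\rho e_m).$$
They follow rule (2) for sums. By Jensen's inequality and (1), on $\Omega$ we have
$$V_x^z\le z\le\overline z_x\le U^z_x,\qquad\text{and}\qquad U^h_x\ge[U^z_x]^+,\quad V^h_x=tV^z_x\quad\text{for }h=[z]^+. \tag{4}$$

The *upper and lower slack* of $z$ at $x$ are
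$$A_z(x)=U^z_x(x)-z(x)\ge0,\qquad B_z(x)=z(x)-V^z_x(x)\ge0 .$$
For the output $f$ we have $A_f+B_f\le\Gamma_\rho$.

Units that are always active can carry an affine function at no cost. To separate this contribution, we define an *affine part* $\lambda_z$ and a *mass* $\mu(z)$ recursively.

- If $z$ is affine, then $\lambda_z=z$ and $\mu(z)=0$.
- If $h=[z]^+$ is positive on all of $Z$, then $\lambda_h=\lambda_z$ and $\mu(h)=\mu(z)$.
- If $h=[z]^+$ vanishes somewhere on $Z$, then $\lambda_h=0$ and $\mu(h)=\max_Zh$.
- If $z=b+\sum_ja_jh_j$, then $\lambda_z=b+\sum_ja_j\lambda_{h_j}$ and $\mu(z)=\sum_j|a_j|\mu(h_j)$.

The first lemma bounds the mass using any two clean inputs. The second transfers bounds from a unit to its preactivation.

**Lemma 1.** *Every network or unit $z$ satisfies $|z-\lambda_z|\le\mu(z)$ on $Z$. Moreover, for all $x,x',v\in Z$,*
$$\mu(z)\le4\,(U^z_x-V^z_{x'})(v).$$

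**Proof.** See Appendix A.1.

**Lemma 2.** *Suppose that $h=[z]^+$ vanishes somewhere on $Z$. Let $x,x'\in Z$ with $h(x')>0$, and put $D=2\mu(h)+2A_h(x)+B_h(x')$. Then*
$$A_z(x)\le3A_h(x),\qquad B_z(x')=B_h(x'),\qquad \mu(z)\le4D,\qquad \max_Z|\lambda_z|\le6D .$$

**Proof.** See Appendix A.2.

### 4.2 Step #2 - Prune the network

Let $\mathcal G_0$ be the set of affine functions bounded by $1$ in absolute value on $Z$, and let
$$\mathcal G_k=\operatorname{conv}\{\,g,\ [g]^+,\ -[g]^+ : g\in\mathcal G_{k-1}\}.$$
These are increasing, convex and symmetric sets of functions on $Z$.

Lemma 2 controls the upper slack of a preactivation everywhere, but its lower slack only where the unit is active. This is enough, because underestimating a preactivation does no harm where the unit is inactive. We therefore track a set $S$ on which underestimates count and a set $T$ on which overestimates count. Define
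$$C(z;S,T)=\sum_{x\in T}A_z(x)+\sum_{x\in S}B_z(x)+\min\{|S|,|T|\}\,\mu(z).$$

**Theorem 3.** *Let $0<\eta\le1$, let $z$ be a network with $k+1$ layers, and let $S,T\subseteq Z$ be nonempty. Write $C=C(z;S,T)$ and $s=\min\{|S|,|T|\}$. There is a function $g\in(23/\eta)^k(C/s)\,\mathcal G_k$ such that*
$$\sum_{x\in S}[z-\lambda_z-g]^+(x)+\sum_{x\in T}[\lambda_z+g-z]^+(x)\le23^k\eta\,C. \tag{5}$$

**Proof.** We use induction on $k$. For $k=0$, take $g=0$. For $z=b+\sum_ja_jh_j$, rule (2) gives
$$C(z;S,T)=\sum_{a_j>0}a_j\,C(h_j;S,T)+\sum_{a_j<0}|a_j|\,C(h_j;T,S).$$
If $g=\sum_ja_jg_j$, the error in (5) is at most the same combination of the errors of the $g_j$, with $S$ and $T$ exchanged when $a_j<0$. Since $\mathcal G_k$ is convex and symmetric, it suffices to prove the assertion for a single unit.

So let $h=[z]^+$, where $z$ now has $k$ layers. Put $C=C(h;S,T)$ and $S'=\{x\in S:h(x)>0\}$.

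*Case 1: $h$ is positive on all of $Z$.* On $Z$ we have $h=z$, $A_z\le A_h$ and $B_z=B_h$. The affine parts and masses agree. Hence $C(z;S,T)\le C$, and the induction hypothesis for $z$ gives the result.

*Case 2: $h$ vanishes somewhere on $Z$, and $|S'|\le\eta s$.* Here $\lambda_h=0$, and we take $g=0$. The error is $\sum_{S'}h\le\eta s\,\mu(h)\le\eta C$.

*Case 3: $h$ vanishes somewhere on $Z$, and $|S'|>\eta s$.* Put $s'=\min\{|S'|,|T|\}$, so that $\eta s\le s'\le s$. Choose $x\in T$ minimizing $A_h$ and $x'\in S'$ minimizing $B_h$. The corresponding number $D$ in Lemma 2 satisfies
$$s'D\le2s\,\mu(h)+2\sum_TA_h+\sum_{S'}B_h\le2C .$$
Lemma 2 now gives $\lambda_z\in(12C/s')\,\mathcal G_0$ and
$$C(z;S',T)\le3\sum_TA_h+\sum_{S'}B_h+4s'D\le11C .$$

Apply the induction hypothesis to $z$ with the sets $S',T$. Call the resulting function $g'$, and put $g=[\lambda_z+g']^+$. Then $g\in\kappa\,\mathcal G_k$ with
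$$\kappa=\Big(12+11\,(23/\eta)^{k-1}\Big)\frac C{s'}\le(23/\eta)^k\,\frac Cs .$$
On $S\setminus S'$ we have $h=0\le g$, so these points contribute nothing to the first sum in (5). For all other terms we use $[[a]^+-[b]^+]^+\le[a-b]^+$. The error for $h$ is thus at most the error for $z$ on $(S',T)$, which is at most $23^{k-1}\eta\cdot11C$. ∎

We now choose $Z$ and a sign pattern that has little correlation with $\mathcal G_k$.

**Lemma 4.** *Let $d\ge100$ and $k\ge0$. There are a nonempty set $Z\subseteq\{0,1\}^d$ of $n\le e^{d/8}$ points, at mutual $L_1$ distances greater than $d/4$, and a function $\chi:Z\to\{-1,1\}$ such that $\sum_Z\chi=0$ and*
$$\Big|\frac1n\sum_{x\in Z}\chi(x)g(x)\Big|\le3^ke^{-d/32}\qquad\text{for all }g\in\mathcal G_k .$$

**Proof.** See Appendix A.3.

Fix $L\ge2$, and take $Z$ and $\chi$ from Lemma 4 with $k=L-1$.

**Corollary 5.** *Let $f$ be an $L$-layer network on $\mathbb R^d$, let $\rho\ge2d$, and let $\bar\Gamma$ be the average of $\Gamma_\rho$ over $Z$. Then*
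$$\Big|\frac2n\sum_{x\in Z}\chi(x)f(x)\Big|\le e^{5L-d/(32L)}\,\bar\Gamma .$$

**Proof.** Choose $x_0\in Z$ with $\Gamma_\rho(x_0)\le\bar\Gamma$. Lemma 1 with $x=x'=v=x_0$ gives $\mu(f)\le4\bar\Gamma$, and so $C(f;Z,Z)\le5n\bar\Gamma$. The ball around $x_0$ contains $Z$, so $|f-f(x_0)|\le\bar\Gamma$ on $Z$. By Lemma 1 again, $\lambda_f-f(x_0)\in5\bar\Gamma\,\mathcal G_0$.

Apply Theorem 3 with $S=T=Z$ and absorb this affine function into $g$. On $Z$ we obtain $f=f(x_0)+g+r$, where
$$g\in10\,(23/\eta)^k\,\bar\Gamma\,\mathcal G_k,\qquad \frac1n\sum_Z|r|\le5\cdot23^k\eta\,\bar\Gamma .$$
Take $\eta=e^{-d/(32L)}$, so that $e^{-d/32}=\eta^{k+1}$. Lemma 4 yields
$$\Big|\frac2n\sum_Z\chi f\Big|\le(20\cdot69^k+10\cdot23^k)\,\eta\,\bar\Gamma\le e^{5L}\eta\,\bar\Gamma .\qquad∎$$

### 4.3 Step #3 - Change one block at a time

Let $M\ge d$. Divide $x\in\mathbb R^M$ into $J=\lfloor M/d\rfloor\ge M/(2d)$ blocks $x^{(1)},\dots,x^{(J)}$ of length $d$. Any remaining coordinates are zero in the data.

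Let $Z_\pm=\chi^{-1}(\pm1)$. For $0\le j\le J$, let $Q_j$ be the distribution with independent blocks, the first $j$ uniform on $Z_+$ and the others uniform on $Z_-$. Define
$$P_{-1}=Q_0,\qquad P_1=Q_J,\qquad \nu=\frac1{2J}\sum_{j=1}^J(Q_{j-1}+Q_j).$$

**Theorem 6.** *Let $L\ge2$ and $100\le d\le M$.*

*(a) There is a three-layer network $F$ with at most $M(4+e^{d/8})$ hidden neurons such that $|F|\le1$, $F$ is $(16/M)$-Lipschitz in the $L_1$ norm, and $F=y$ on the support of $P_y$.*

*(b) For every $L$-layer network $f$ and every $\rho\ge2d$,*
$$\mathbb E_\nu\Gamma_\rho\ \ge\ \frac{e^{d/(32L)-5L}}M\,\big|\mathbb E_{P_1}f-\mathbb E_{P_{-1}}f\big| .$$

**Proof.** (a) Take
$$F(x)=\frac1J\sum_{j=1}^J\sum_{c\in Z}\chi(c)\Big[1-\frac8d\|x^{(j)}-c\|_1\Big]^+ .$$
The first hidden layer computes $|x_m|$ and $|x_m-1|$ with four neurons per coordinate. The terms of each inner sum have disjoint supports. Each inner sum is therefore bounded by $1$, is $(8/d)$-Lipschitz, and equals $\chi$ on $Z$. Hence $F$ has Lipschitz constant at most $8/(dJ)\le16/M$.

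(b) The distributions $Q_{j-1}$ and $Q_j$ differ only in block $j$. Under their equal mixture, that block is uniform on $Z$ and independent of the others.

Fixing the other blocks turns $f$ into an $L$-layer network on $\mathbb R^d$. Its envelopes are restrictions of those of $f$, so its RUB intervals are no longer. Apply Corollary 5 and average over the other blocks:
$$\big|\mathbb E_{Q_j}f-\mathbb E_{Q_{j-1}}f\big|\le e^{5L-d/(32L)}\;\mathbb E_{(Q_{j-1}+Q_j)/2}\,\Gamma_\rho .$$
Summing over $j$ and using $J\le M$ proves the claim. ∎

For example, fix $L$ and take $d=\lfloor M/1000\rfloor$ and $\rho=2d$. The function $F$ varies by less than $0.07$ on each ball of radius $\rho$. Every $L$-layer network within $1/2$ of $F$ on $\{0,1\}^M$ nevertheless has a RUB interval of length $e^{\Omega(M)}$. Thus the universal approximation theorem for intervals has no fixed-depth analogue for RUB with fixed slopes.

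We turn to the training objective. Let $\mathcal D_\varepsilon$ be the following distribution. The label $y$ is uniform. With probability $1-\varepsilon$ the input is drawn from $P_y$, and otherwise it is drawn from $\nu$, independently of $y$.

**Theorem 7.** *Let $L\ge2$ and $0<\varepsilon<1$, and suppose that*
$$d=\big\lceil32L\,(5L+\ln(M/\varepsilon))\big\rceil\le M .$$
*On $\mathcal D_\varepsilon$, the three-layer network $2\ln(1/\varepsilon)F$ has $\mathrm{ADV}_{M/32}\le2\varepsilon\ln(e/\varepsilon)$. However, every $L$-layer network $f$ satisfies*
$$\mathrm{RUB}_\rho(f)\ge\ln2\qquad\text{for all }\rho\ge2d .$$
*The zero network attains equality, and every network that attains it vanishes at all inputs in the support of $\mathcal D_\varepsilon$.*

**Proof.** Within distance $M/32$ of the support of $P_y$ we have $yF\ge1/2$. The loss of $2\ln(1/\varepsilon)F$ there is at most $\psi(\ln\varepsilon)\le\varepsilon$. Since $|F|\le1$, its loss anywhere is at most $\ln2+2\ln(1/\varepsilon)$. This gives the first claim.

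For the second, use $\psi(s)\ge\ln2+s/2$, with equality only at $s=0$. Since $l_\rho\le f\le u_\rho$,
$$\mathrm{RUB}_\rho(f)\ge\ln2-\frac{1-\varepsilon}4\big(\mathbb E_{P_1}f-\mathbb E_{P_{-1}}f\big)+\frac\varepsilon4\,\mathbb E_\nu\Gamma_\rho .$$
Theorem 6(b) and the choice of $d$ give $\varepsilon\,\mathbb E_\nu\Gamma_\rho\ge|\mathbb E_{P_1}f-\mathbb E_{P_{-1}}f|$. The right side is therefore at least $\ln2$.

Equality forces $u_\rho=l_\rho=0$ on the support of $\nu$, where both labels occur. That support contains the supports of $P_{-1}$ and $P_1$. ∎

For fixed $L$ and $\varepsilon=1/M$, we have $d=O(\log M)$ and $F$ has polynomial size. The two radii then differ by a factor $\Omega(M/\log M)$. The factor remains unbounded for all $L=o(\sqrt M)$.

A linear change of variables extends the result to other norms. Put $\Lambda_p=M^{\max(1/p,1/2)}$.

**Corollary 8.** *Assume the hypotheses of Theorem 7, let $M$ be a power of two, and let $1\le p\le\infty$. There is a linear image of $\mathcal D_\varepsilon$ on which, for the $L_p$ norm, a three-layer network has $\mathrm{ADV}_{\Lambda_p/32}\le2\varepsilon\ln(e/\varepsilon)$, while every $L$-layer network has $\mathrm{RUB}_{2d}\ge\ln2$.*

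**Proof.** There is a matrix $W$ such that
$$\|Wv\|_p\le\|v\|_1\le(M/\Lambda_p)\,\|Wv\|_p\qquad\text{for all }v .$$
For $p\le2$, take the identity. For $p>2$, take $M^{-1/p}$ times a Hadamard matrix. Its columns have $L_p$ norm $1$, and $\|Wv\|_p\ge M^{1/p-1/2}\|Wv\|_2=\|v\|_2\ge\|v\|_1/\sqrt M$.

Replace each input $x$ by $Wx$. By the first inequality, the $L_p$ objective of $f$ is at least the $L_1$ objective of $f\circ W$ on $\mathcal D_\varepsilon$. By the second, $2\ln(1/\varepsilon)\,F\circ W^{-1}$ has the stated adversarial loss. ∎

Other dimensions are covered, at the cost of a constant factor, by leaving fewer than half of the coordinates unused.

## 5. Matching Upper Bounds

### 5.1 The effect of depth

The exponent in Theorem 6 has the right order. The following network uses each layer to hide most of the slack of the layers below it.

**Theorem 9.** *In the setting of Theorem 6, let $1\le k\le d$, $p=1$ and $\rho>0$. There is a network with $k+1$ layers and $O(kM2^d)$ neurons that equals $F$ on the support of $\nu$ and satisfies there*
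$$u_\rho-F\le\frac{4dk\rho}M\,2^{\lceil d/k\rceil},\qquad F-l_\rho\le\frac{4dk\rho}M\,2^{\lceil d/k\rceil}.$$

**Proof.** Divide the coordinates of one block into $k$ nonempty groups of size at most $s=\lceil d/k\rceil$. Let $I_i$ be the union of groups $i,\dots,k$. For $c\in\{0,1\}^{I_i}$, define
$$g_c(x)=1-\sum_{m\in I_i}\big(c_m+(1-2c_m)x_m\big).$$
At a binary input, $g_c$ equals $1$ if $x$ matches $c$ on $I_i$ and is nonpositive otherwise. For bits $b(c)$ to be chosen, put
$$h_{1,c}=[g_c-b(c)]^+,\qquad h_{i,c}=\Big[g_c-\sum_{c'}h_{i-1,c'}\Big]^+,\qquad G=\sum_ch_{k,c},$$
where $c'$ ranges over the extensions of $c$ to $I_{i-1}$. The inputs are carried to higher layers by neurons computing $x_m+\rho+1$. These are positive on every relevant ball, so their envelopes are exact there.

Fix a binary input $x$. Every unit that does not match $x$ is zero. The matching units satisfy $h_1=1-b(x)$ and $h_i=1-h_{i-1}$. We can therefore choose $b$ so that $2G-1=\chi$ on $Z$.

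Define the *deviation* of an expression as the largest distance, over the ball, between either envelope and the value at $x$. Deviation is subadditive, is not increased by a ReLU, and is at most $\rho$ for $g_c$.

A nonmatching unit has slope zero, and so do the units $h_{i-1,c'}$ that it subtracts. Its envelopes thus lie between $0$ and $[g_c]^+\le\rho$. The matching unit has deviation at most $\rho$ in the first layer, and each further layer adds at most $2^s\rho$. Hence $G$ has deviation at most $k2^s\rho$.

The required network is $\frac1J\sum_j(2G(x^{(j)})-1)$. A vertex of the ball changes only one block, so both differences in the statement are at most $2k2^s\rho/J$. ∎

In particular, fix $L$ and take the distribution of Theorem 7 with $\varepsilon=1/M$. For large $M$ we have $d\le65L\ln M$, so $k=500L$ gives $2^{\lceil d/k\rceil}\le2M^{0.091}$. After scaling by $2\ln M$, the network of Theorem 9 has RUB objective $O(\log M/M)$ at radius $M^{0.9}$. On this distribution, $L$ layers of any width fail at radius $O(\log M)$, while $500L+1$ layers of polynomial width succeed at radius $M^{0.9}$.

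### 5.2 Three layers attain the worst-case factor

The next construction smooths a classifier with Laplace noise, which Lecuyer et al. (2019) used for randomized certificates. What we need to show is that RUB itself is nearly tight on a network that implements the smoothing.

**Theorem 10.** *Let $\mathcal D$ be finitely supported, $1\le p\le\infty$, $\rho>0$ and $0<\gamma<1$. Put $q=\min\{p,\ln(eM)\}$ and $R=4q\gamma^{-3/2}\Lambda_p\,\rho$. For every continuous function $f$ there is a three-layer network $\tilde f$ with*
$$\mathrm{RUB}_\rho(\tilde f)\le\mathrm{ADV}_R(f)+4\gamma\ln(e/\gamma).$$

**Proof.** Clip $f$ to $[-\beta,\beta]$, where $\beta=\ln(1/\gamma)$. This increases its loss by at most $\psi(-\beta)\le\gamma$.

Let $\tau=\rho M^{[1/2-1/p]^+}/\sqrt\gamma$, so that $\|\delta\|_p\le\rho$ implies $\|\delta\|_2^2\le\gamma\tau^2$. Let $\zeta$ have density $(2\tau)^{-M}e^{-\|\zeta\|_1/\tau}$. Since $\int_{\mathbb R}[r-s]^+\tau^{-2}e^{-r/\tau}dr=e^{-s/\tau}$,
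$$\Phi(x):=\mathbb Ef(x+\zeta)=\int_{\mathbb R^M}\!\int_{\mathbb R}a(c,r)\,\big[r-\|x-c\|_1\big]^+dr\,dc,\qquad a(c,r)=\frac{f(c)\,e^{-r/\tau}}{(2\tau)^M\tau^2}.$$
Writing $|v|=[v]^++[-v]^+$ makes $\Phi$ a three-layer network with a continuum of units. Define its envelopes by (2), with integrals in place of sums.

Consider the unit $h=[r-\|\cdot-c\|_1]^+$. Put $s=\|x-c\|_1$, $s'=\|x+\delta-c\|_1$ and $\sigma=\operatorname{sign}(x-c)$. Its envelopes are
$$\overline h_x(x+\delta)=[r-s-\sigma^\top\delta]^+,\qquad \underline h_x(x+\delta)=\mathbf 1_{r>s}\,(r-s').$$
Both are absolutely integrable against $a$ for every $\delta$, and
$$\int_{\mathbb R}(\overline h_x-\underline h_x)(x+\delta)\,\tau^{-2}e^{-r/\tau}dr=e^{-s/\tau}\Big(e^{-\sigma^\top\delta/\tau}-1+\frac{s'-s}\tau\Big).$$
Integrate over $c$ and use $|f|\le\beta$. For $\|\delta\|_p\le\rho$ this gives
$$\begin{aligned}(\overline\Phi_x-\underline\Phi_x)(x+\delta)&\le\beta\Big(\prod_m\cosh\frac{\delta_m}\tau-1+\sum_m\Big(e^{-|\delta_m|/\tau}-1+\frac{|\delta_m|}\tau\Big)\Big)\\&\le\beta\,(e^{\gamma/2}-1+\gamma/2)\le2\beta\gamma .\end{aligned}$$

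Next,
$$\mathbb E\|\zeta\|_p\le(\mathbb E\|\zeta\|_q^q)^{1/q}\le q\tau M^{1/q}\le e\,q\Lambda_p\rho/\sqrt\gamma .$$
By Markov's inequality, $\|\zeta\|_p>R-\rho$ with probability at most $\gamma$. Since $\underline\Phi_x\le\Phi\le\overline\Phi_x$, for $\|\delta\|_p\le\rho$ we conclude that
$$\min_{\|\delta'\|_p\le R}f(x+\delta')-4\beta\gamma\ \le\ \underline\Phi_x(x+\delta)\ \le\ \overline\Phi_x(x+\delta)\ \le\ \max_{\|\delta'\|_p\le R}f(x+\delta')+4\beta\gamma .$$

To obtain a finite network, sample $N$ pairs $(c,r)$ independently from an everywhere positive density $\pi$, and give them weights $a/(N\pi)$. Almost surely, for each of the finitely many inputs $x$, the envelopes converge to those of $\Phi$ at all rational points. Finite convex functions on $\mathbb R^M$ that converge to finite limits on a dense set converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Some finite network therefore has envelopes within $\gamma$ of those of $\Phi$ on all the balls.

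Since $\psi$ is increasing and $1$-Lipschitz, the total excess loss is at most $2\gamma+4\beta\gamma\le4\gamma\ln(e/\gamma)$. ∎

For $p=1$, fixed $L\ge3$ and a small fixed $\gamma$, the worst-case loss in radius thus lies between $\Omega(M/\log M)$ and $O(M)$.

### 5.3 Optimized slopes

Before fixing the slopes, Bertsimas et al. state their bound with an infimum over them. That version has no such loss. The following construction adapts the level-set method of Baader et al. (2020) and Wang et al. (2022).

**Theorem 11.** *Let $\mathcal D$ be finitely supported, $1\le p\le\infty$ and $\rho>0$, and let $f$ be continuous. There is a four-layer network, and for each labeled example a choice of slopes in $\{0,1\}$, for which (3) equals $\mathrm{ADV}_\rho(f)$.*

**Proof.** Index the negative examples by $i$ and the positive ones by $j$. Let $\mathcal B_i$ and $\mathcal B_j$ be their balls, and put $u_i=\max_{\mathcal B_i}f$ and $l_j=\min_{\mathcal B_j}f$. If $u_i<l_j$, the two balls are disjoint. There is then an affine function $g_{ij}$ that is at least $1$ on $\mathcal B_i$ and at most $0$ on $\mathcal B_j$.

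Let $\theta_0<\dots<\theta_K$ be the distinct values among the $u_i$ and $l_j$. Define
$$\phi_j=\Big[1-\sum_{i:\,u_i<l_j}[g_{ij}]^+\Big]^+,\qquad h_k=\Big[1-\sum_{j:\,l_j\ge\theta_k}\phi_j\Big]^+,\qquad \tilde f=\theta_K-\sum_{k=1}^K(\theta_k-\theta_{k-1})h_k .$$

For a positive example $j$, give slope $1$ to $\phi_j$ and slope $0$ to all other units. On $\mathcal B_j$ we get $\underline\phi_j=1$ and $\overline h_k=\mathbf 1_{\theta_k>l_j}$. The lower envelope of $\tilde f$ there is $l_j$.

For a negative example $i$, give slope $1$ to the units $[g_{ij}]^+$ with this $i$ and to the $h_k$ with $\theta_k>u_i$. Give slope $0$ to the rest. On $\mathcal B_i$ we get $\overline\phi_j=0$ whenever $l_j>u_i$, and hence $\underline h_k=\mathbf 1_{\theta_k>u_i}$. The upper envelope of $\tilde f$ there is $u_i$. ∎

The networks in Theorems 10 and 11 may be very wide, and we make no claim that they can be trained efficiently.

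## 6. Conclusions

Fixing the slopes at the clean activation pattern keeps RUB valid, but it limits what RUB training can achieve. At every fixed depth, a vanishing fraction of randomly labeled examples can make the zero function optimal at a radius far below the attainable one. For three or more layers of unrestricted width, the worst-case factor is $M^{\max(1/p,1/2)}$ up to logarithms. Neither width nor exact maximization of the convex envelope improves it. Additional depth helps on a given example, and optimizing the slopes removes the obstruction.

Two questions remain. The first is whether the logarithm in the $L_1$ lower bound can be removed. The second is whether a comparable loss occurs at every fixed depth when the labels are free of noise.

## References

- M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
- M. Baader, M. N. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. ICLR, 2024.
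- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.
- D. Bertsimas, X. Boix, K. Villalobos Carballo, D. den Hertog. Robust upper bounds for adversarial training. arXiv:2112.09279, 2021.
- P. De Bartolomeis, J. Clarysse, A. Sanyal, F. Yang. How robust accuracy suffers from certified training with convex relaxations. arXiv:2306.06995, 2023.
- S. Gowal et al. Scalable verified training for provably robust image classification. ICCV, 2019.
- N. Jovanović, M. Balunović, M. Baader, M. Vechev. On the paradox of certified training. TMLR, 2022.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816, 2024.
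- M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235; TMLR, 2022.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.
- Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. POPL, 2022.
- E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML, 2018.

## Appendix A. Proofs of Lemmas

If an affine function $\phi$ is nonnegative on $\Omega$, then
$$\phi(v)\le2\phi(v')\qquad\text{for all }v,v'\in Z, \tag{6}$$
because $2v'-v\in\Omega$. By (4), this applies to $U^h_x$ and to $U^h_x-V^h_{x'}$ for every unit $h$.

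### A.1 Proof of Lemma 1

The bound $|z-\lambda_z|\le\mu(z)$ follows by induction from the definitions. We prove the second bound by induction as well. For affine $z$, both sides are zero. For $z=b+\sum_ja_jh_j$, it follows from
$$U^z_x-V^z_{x'}=\sum_{a_j>0}a_j\big(U^{h_j}_x-V^{h_j}_{x'}\big)+\sum_{a_j<0}|a_j|\big(U^{h_j}_{x'}-V^{h_j}_x\big).$$

If $h=[z]^+$ is positive on $Z$, then $U^h_x\ge U^z_x$ and $V^h_{x'}=V^z_{x'}$ on $\Omega$, so the bound passes from $z$ to $h$. Otherwise $h(v_0)=0$ for some $v_0\in Z$, and hence $V^h_{x'}(v_0)\le0$. Applying (6) twice,
$$\mu(h)\le\max_ZU^h_x\le2U^h_x(v_0)\le2(U^h_x-V^h_{x'})(v_0)\le4(U^h_x-V^h_{x'})(v).\qquad∎$$

### A.2 Proof of Lemma 2

The slope of $h$ at $x'$ is $1$. Hence $V^h_{x'}=V^z_{x'}$ and $B_z(x')=B_h(x')$.

If $z(x)>0$, then $A_z(x)\le A_h(x)$ by (4). If $z(x)\le0$, then $A_h(x)=U^h_x(x)$ and $A_z(x)\le A_h(x)-z(x)$. Since $z(x')>0$, $\overline z_x$ is convex and $\overline z_x(x)=z(x)$,
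$$-z(x)\le2\overline z_x(x')-\overline z_x(x)\le\overline z_x(2x'-x)\le U^h_x(2x'-x)\le2U^h_x(x).$$
The last inequality holds because $\overline h_x\ge0$ and the weights $\omega^\pm_m$ are at most $1/d$ on $\Omega$ and equal $1/(2d)$ at $x$. Thus $A_z(x)\le3A_h(x)$.

By (6),
$$(U^h_x-V^h_{x'})(x')\le2U^h_x(x)-V^h_{x'}(x')=2h(x)+2A_h(x)-h(x')+B_h(x')\le D .$$
Since $U^z_x-V^z_{x'}\le U^h_x-V^h_{x'}$ on $\Omega$, Lemma 1 gives $\mu(z)\le4D$.

For $v\in Z$ we have $z(v)\le\mu(h)\le D$. By (4) and (6),
$$-z(v)\le-V^z_{x'}(v)\le(U^h_x-V^h_{x'})(v)\le2D .$$
Therefore $|\lambda_z|\le|z|+\mu(z)\le6D$ on $Z$. ∎

### A.3 Proof of Lemma 4

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{0,1\}^d$. Greedy selection therefore gives a set $Z$ of $n=2\lfloor e^{d/8}/2\rfloor$ points at mutual distances greater than $d/4$. For $d\ge100$,
$$\frac{2(d+1)}n\le4(d+1)e^{-d/8}\le e^{-d/16}.$$

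For $Y\subseteq Z$ and independent uniform signs $\sigma_x$, let
$$\mathfrak R_k(Y)=\mathbb E\sup_{g\in\mathcal G_k}\sum_{x\in Y}\sigma_xg(x).$$
The restrictions of $\mathcal G_0$ to $Y$ have Euclidean norm at most $\sqrt{|Y|}$ and lie in a subspace of dimension at most $d+1$. Projecting $\sigma$ onto this subspace gives $\mathfrak R_0(Y)\le\sqrt{|Y|(d+1)}$.

The contraction inequality states that composing every function of a class with a fixed $1$-Lipschitz map that vanishes at zero does not increase this expected supremum (Ledoux and Talagrand, 1991, Section 4.2). The set $\mathcal G_k$ is the convex hull of three such images of $\mathcal G_{k-1}$. Each contains zero, so the supremum over $\mathcal G_k$ is at most the sum of the three suprema. Hence $\mathfrak R_k\le3\mathfrak R_{k-1}$.

Split $Z$ into halves $Y$ and $Y'$, and pair their elements. For each pair independently, let $\chi$ take the values $(1,-1)$ or $(-1,1)$ with equal probability. Then $\sum_Z\chi=0$, and
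$$\mathbb E\sup_{g\in\mathcal G_k}\frac1n\sum_Z\chi g\le\frac{\mathfrak R_k(Y)+\mathfrak R_k(Y')}n\le3^k\sqrt{\frac{2(d+1)}n}\le3^ke^{-d/32}.$$
Some choice of $\chi$ meets this bound. The symmetry of $\mathcal G_k$ gives the absolute value. ∎
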